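# The limits of learning optimal social choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boutilier et al. (2015) proposed learning a welfare-maximizing social choice function from sampled utility profiles. We prove three tight lower bounds for their model, in which $n$ possibly correlated agents rank $m$ alternatives and scoring functions break ties uniformly at random.

First, assume that learning with errors is subexponentially hard for circuits. Then, for unit-sum utilities, no polynomial-time learner can guarantee an expected distortion of $1-\varepsilon$ times the optimal *worst-case* distortion, which is $\Theta(\sqrt m)$ and is attainable without data. This holds even if the learner may output any randomized social choice function, and even if some scoring function has expected distortion $1+\varepsilon$.

Second, the sample-optimal scoring function is NP-hard to approximate within $(1-\varepsilon)m$, and within $(1-\varepsilon)m/2$ for unit-sum utilities. Both leading constants are optimal. The previous hardness factor was $1.00174$.

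Third, for utilities in $[0,1]$ and $m,n\ge 64$, competing with the best scoring function in per-capita welfare, with small error $\varepsilon$ and failure probability $\delta$, takes $\Theta((m\log\min\{m,n\}+\log(1/\delta))/\varepsilon^2)$ samples.

*Keywords:* Computational social choice

## 1. Introduction

A social choice function sees only rankings, so it may miss the alternative that maximizes the sum of the agents' utilities. The resulting loss is measured by its *distortion* [18]. When each agent's utilities sum to one, the best worst-case distortion of a randomized function on $m$ alternatives is a number $\Delta_m=\Theta(\sqrt m)$ [6,12].

Data should allow a designer to do better. Boutilier et al. [6] formalized this idea in a learning-theoretic model: draw utility profiles from the population, and adopt the scoring function that performs best on the sample. They showed that the number of samples required is between order $m$ and order $m\log m$. They also showed that optimizing over the sample is NP-hard to within a factor of $1.00174$.

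These bounds allow for an efficient learner that always obtains 99% of the welfare of the best scoring function. We show that no such learner exists under a standard cryptographic assumption. Even on distributions for which some scoring function is almost perfect, the best guarantee of an efficient learner is asymptotically the one obtained by discarding the data.

### 1.1. Our results

We consider three models, which differ in what the designer may output and in which resource is limited. Distributions may correlate the agents, as in [6], and our computational lower bounds use polynomially many agents.

In Section 3 the learner runs in polynomial time and may output any randomized social choice function. Assuming subexponential hardness of learning with errors (LWE), it cannot guarantee expected distortion $(1-\varepsilon)\Delta_m$ for unit-sum utilities, or $(1-\varepsilon)m$ for utilities in $[0,1]$. The proof converts a worst-case profile into a hard learning problem, so it reaches $\Delta_m$ without needing to know its leading constant.

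In Section 4 the output must be a scoring function, with ties broken uniformly at random. For utilities in $[0,1]$, it is NP-hard to improve by a constant factor on the guarantee of a uniformly random winner. For unit-sum utilities, the same is true of the better of a random winner and plurality.

The table gives the best distortion that can be guaranteed in polynomial time, up to a factor $1\pm\varepsilon$. Every lower bound holds even when some scoring function has distortion at most $1+\varepsilon$.

| Output | Assumption | Unit-sum utilities | Utilities in $[0,1]$ |
|---|---|---|---|
| Any randomized function | Subexponential LWE | $\Delta_m=\Theta(\sqrt m)$ | $m$ |
| Scoring function, on a given sample | $\mathrm{P}\ne\mathrm{NP}$ | $m/2$ | $m$ |

In Section 5 computation is free and we count samples. For $m,n\ge64$, the pseudo-dimension of scoring functions is $\Theta(m\log\min\{m,n\})$, and this quantity determines the sample complexity for utilities in $[0,1]$. Thus the upper bound of [6] is tight when there are many agents, and can be improved when there are few.

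### 1.2. Perspective and related work

Ebadian et al. [12] closed the gap in the worst-case model of [6] by proving $\Delta_m=O(\sqrt m)$. To our knowledge, the bounds of [6] for welfare in the learning-theoretic model had not been improved. Anil and Bao [2] and Armstrong and Mattei [4] optimize rules for welfare experimentally, and the latter also extend the theory for neutral distributions to other welfare functions.

Procaccia et al. [19] showed that a scoring function can be learned efficiently from profiles labeled with its own winners. Caragiannis and Fehrs [8] and Xia [25] study multiwinner versions. In our hard instances a scoring function selects an optimal alternative almost always, rather than always. Caragiannis et al. [7] fit scoring functions to pairwise constraints on an aggregate ranking, and prove an inapproximability bound of $23/24$ for that objective.

Our proofs borrow several ideas.

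- Hardness of learning via decryption goes back to Kearns and Valiant [15], and to Klivans and Sherstov [16] for lattice-based encryption. Lemma 3.4 adapts the low-degree polynomial technique used by Diakonikolas et al. [10] and Tiegel [22] for noisy halfspaces. Our contribution in Section 3 is the transfer to welfare with only a $1+o(1)$ loss against the worst-case optimum.
- Appendix A combines a composition of Set Cover in the style of Arora et al. [5] and Amaldi and Kann [1] with a standard hitting-set construction [13].
- Storing logarithmically many bits in a few parameters is how Daniely and Shalev-Shwartz [9] bound the graph dimension of multiclass linear predictors from below. Section 5 implements this idea with few agents and consistent utilities. The exponential substitution in our upper bound is familiar from tropical geometry.

## 2. Preliminaries

There are $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ has a ranking $\sigma_i:A\to[m]$, where position 1 is best, and a utility function $u_i:A\to[0,1]$. They are *consistent* if $\sigma_i(a)<\sigma_i(b)$ implies $u_i(a)\ge u_i(b)$. We call such utilities *bounded*, and *unit-sum* if also $\sum_a u_i(a)=1$ for every $i$. An *election* is a consistent pair $(\vec u,\vec\sigma)$. The per-capita welfare of $a$ is $w(a,\vec u)=\frac1n\sum_i u_i(a)$.

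A randomized social choice function $f$ maps $\vec\sigma$ to a lottery over $A$. For a distribution $D$ over elections, let
$$W_D(f)=\mathbb E[w(f(\vec\sigma),\vec u)],\qquad \mathrm{dist}_D(f)=\frac{\mathbb E[\max_a w(a,\vec u)]}{W_D(f)}.$$
We identify a sample with the uniform distribution over it. The optimal worst-case distortion is
$$\Delta_m=\sup_{n,\vec\sigma}\ \inf_{p}\ \sup_{\vec u}\ \frac{\max_a w(a,\vec u)}{\sum_a p_a w(a,\vec u)},$$
where $p$ is a lottery and $\vec u$ is unit-sum and consistent with $\vec\sigma$. By [6, Theorems 3.2 and 3.4], $\Delta_m=\Omega(\sqrt m)$, and a polynomial-time computable function attains distortion at most $\Delta_m$ on every unit-sum election.

A vector $\vec s\in\mathbb R^m$ assigns the score $\mathrm{sc}(a)=\sum_i s_{\sigma_i(a)}$. The *scoring function* $f_{\vec s}$ chooses uniformly among the alternatives of maximum score. The *gaps* of $\vec s$ are $g_k=s_k-s_{k+1}$ for $k<m$, and $\vec s$ is *monotone* if all gaps are nonnegative.

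Our constructions use tied utilities only for convenience. Replacing $u_i(a)$ by
$$(1-\eta)u_i(a)+\eta\cdot\frac{2(m-\sigma_i(a))}{m(m-1)}$$
makes the utilities determine the rankings, preserves boundedness and unit sums, and changes each welfare by at most $\eta$. All our lower bounds survive this change, with $\eta=m^{-3}$ in Sections 3 and 4 and $\eta=\varepsilon/10$ in Section 5.

The following lemma turns linear forms into ballots by a standard matrix decomposition.

**Lemma 2.1.** *For each $a\in A$, let $L_a$ be a linear form in the gaps whose coefficients are integers of absolute value at most $m$. One can compute in polynomial time a profile of exactly $4m^3$ agents such that, for every $\vec s\in\mathbb R^m$ and all $a,b\in A$,*
$$\mathrm{sc}(a)-\mathrm{sc}(b)=m\,(L_a-L_b).$$

**Proof.** Write $mL_a-\sum_b L_b=\sum_k Z_{ak}s_k$. The matrix $Z$ is integral and $|Z_{ak}|\le4m^2$. Its rows sum to zero because a constant vector has zero gaps. Its columns sum to zero because the left-hand sides sum to zero over $a$.

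Hence $(Z_{ak}+4m^2)$ is a nonnegative integer matrix whose row and column sums all equal $4m^3$. By König's theorem it is a sum of $4m^3$ permutation matrices, which can be found by repeated bipartite matching. Use these as rankings. Then $\mathrm{sc}(a)=mL_a-\sum_bL_b+4m^2\sum_k s_k$. □

We call the agents supplied by this lemma *encoders*.

## 3. The unrestricted model

An *efficient learner* draws independent elections from $D$ and outputs a randomized circuit computing a social choice function $f$. Its running time is polynomial in $n$, $m$, and the bit length of the utilities. It *achieves distortion $\Gamma$ on $D$* if $\mathrm{dist}_D(f)\le\Gamma$ with probability at least $2/3$.

An *LWE sample* [21] with secret $\xi\in\mathbb Z_q^\lambda$ and noise distribution $\chi$ is a pair $(c,\langle c,\xi\rangle+e\bmod q)$, where $c\in\mathbb Z_q^\lambda$ is uniform and the integer $e$ is drawn from $\chi$.

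**Assumption 3.1 (subexponential LWE).** There are a constant $\gamma>1/2$, primes $q=q(\lambda)$ with $5\le q\le\lambda^{O(1)}$, and distributions $\chi=\chi(\lambda)$ with $\Pr[|e|\ge q/8]\le1/\lambda$, for which the following holds for all large $\lambda$. No randomized circuit of size $2^{\lambda^\gamma}$ distinguishes, with advantage $1/3$, independent LWE samples with a common uniform secret from independent uniform pairs.

For the usual parameters [21], the best known attacks take time exponential in $\lambda$. The assumption is used only in this section.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Fix $\varepsilon\in(0,1)$ and an efficient learner. For infinitely many $m$, there is a distribution $D$ over unit-sum elections with $O(m^5)$ agents such that*

1. *some monotone scoring function has $\mathrm{dist}_D\le1+\varepsilon$, and*
2. *the learner does not achieve distortion $(1-\varepsilon)\Delta_m$ on $D$.*

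*For bounded utilities, the same holds with $m$ in place of $\Delta_m$.*

Both bounds are tight, since the worst-case optimal function guarantees $\Delta_m$ and a uniformly random winner guarantees $m$.

In the proof, almost all agents cast the ballots of one fixed worst-case profile, while their utilities vary. A few encoders cast ballots that spell out an encryption of the best alternative. The last entries of the good score vector form the decryption key.

We first prepare the worst-case profile. It must have polynomially many agents, and its last positions must be free to hold the key. Let $\Gamma_m=\Delta_m$ in the unit-sum case and $\Gamma_m=m$ in the bounded case.

**Lemma 3.3.** *Let $m$ be large and $d\le m^{1/4}$. In either case, there are a set $B$ of $d$ alternatives, a profile $\vec\tau$ of $m^5$ agents who all rank $B$ last, and utility profiles $\vec v^{\,1},\dots,\vec v^{\,m^5}$ consistent with $\vec\tau$ with the following properties. All utilities are rationals of $O(\log m)$ bits. For a uniform index $j$, the quantities*
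$$\alpha=\mathbb E_j\max_a w(a,\vec v^{\,j}),\qquad \beta=\max_a\mathbb E_j\,w(a,\vec v^{\,j})$$
*satisfy $\alpha\ge(1-o(1))\Gamma_m\beta$ and $\beta\ge m^{-2}$.*

**Proof.** In the bounded case, choose any $B$, and associate $m^4$ agents and $m^4$ indices with each alternative. The agents of $a\notin B$ rank $a$ first, and have utility 1 for it at the indices of $a$. All other utilities are zero. Then $\alpha=(m-d)/m^2$ and $\beta=1/m^2$.

In the unit-sum case, choose a profile on which every lottery has worst-case distortion greater than $\Delta=\Delta_m-1$. Its consistent unit-sum utility profiles form a polytope. At a vertex, each agent divides her utility equally over a top segment of her ranking. For every lottery $p$, the function
$$\vec u\mapsto\max_a w(a,\vec u)-\Delta\sum_a p_aw(a,\vec u)$$
is positive somewhere. It is convex, so it is positive at a vertex. The minimax theorem gives a distribution $\mu$ over vertices for which $\alpha_0=\mathbb E_\mu\max_aw(a,\vec u)$ and $\beta_0=\max_a\mathbb E_\mu w(a,\vec u)$ satisfy $\alpha_0\ge\Delta\beta_0$. Unit sums imply $\beta_0\ge1/m$.

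We now sample twice. By Hoeffding's inequality, an average of $m^5$ independent $[0,1]$ variables is within $m^{-2}$ of its mean except with probability $2e^{-2m}$. First draw $m^5$ utility profiles from $\mu$. By a union bound, we can fix an outcome in which $\alpha_0$ and all $m$ expected welfares change by at most $m^{-2}$. Next draw $m^5$ agents with replacement, using the same agents in every utility profile. We can fix an outcome in which each of the $m^6$ welfare values changes by at most $m^{-2}$.

Let $B$ consist of the $d$ alternatives of smallest average welfare. Their total average welfare is at most $d/m$. Move $B$ to the bottom of every ranking, preserving the order of the other alternatives. In every utility function, remove all utility from $B$ and divide it equally among all $m$ alternatives. This preserves consistency and unit sums, and gives denominators at most $m^2$.

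This last step increases each average welfare by at most $d/m^2$. It decreases the average maximum welfare by at most $d/m$. Altogether,
$$\alpha\ge\alpha_0-\frac2{m^2}-\frac dm\ge(\Delta-d-1)\beta_0,\qquad 
\beta\le\beta_0+\frac{d+2}{m^2}\le\Big(1+\frac{d+2}m\Big)\beta_0.$$
Since $\Delta_m=\Omega(\sqrt m)$ and $d\le m^{1/4}$, the bound on $\alpha/\beta$ follows. Unit sums give $\beta\ge1/m$. □

To *encrypt* a bit $z$, add $z(q-1)/2$ to the second component of a fresh LWE sample. The next lemma expresses decryption as the sign of a linear form.

**Lemma 3.4.** *There are an integer $d$ with $\lambda\le d\le 2^{O(\sqrt\lambda\log^{3/2}\lambda)}$ and vectors $y(\xi)\in\{0,1\}^d$ with the following property. From any pair $(c,b)\in\mathbb Z_q^\lambda\times\mathbb Z_q$ one can compute, in time $d^{O(1)}$, a linear form $Q_{c,b}$ on $\mathbb R^d$ with integer coefficients of absolute value at most $d$. For every $\xi$ and $z$, a random encryption $(c,b)$ of $z$ satisfies*
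$$(-1)^zQ_{c,b}(y(\xi))>0$$
*with probability at least $1-2/\lambda$.*

**Proof.** Let $\overline x$ denote the representative of $x\in\mathbb Z_q$ in $(-q/2,q/2)$. Put $H=\lceil\sqrt{\lambda\ln\lambda}\rceil+1$ and
$$V=\overline b-\sum_{i=1}^\lambda\overline{c_i\xi_i},\qquad 
Q=\prod_{j=1}^{2H}\big(16V^2-(2j-1)^2q^2\big).$$
The terms $\overline{c_i\xi_i}$ are independent, have mean zero, and lie in an interval of length $q$. Hoeffding's inequality gives
$$\Pr[|V|>Hq]\le2\exp(-2(H-1)^2/\lambda)\le2/\lambda^2.$$
So with probability at least $1-2/\lambda$, both $|V|\le Hq$ and $|e|<q/8$ hold. Assume that they do.

We have $V\equiv e+z(q-1)/2\pmod q$. Thus $V/q$ is within $1/8+1/(2q)<1/4$ of $\mathbb Z+z/2$. As a function of $|V|/q$, the product $Q$ is positive at zero and changes sign exactly at $1/4,3/4,\dots,H-1/4$. Its sign is therefore $(-1)^z$.

Finally, introduce the $\lambda q$ indicators $X_{i,v}=\mathbf 1[\xi_i=v]$. Then $V=\overline b-\sum_{i,v}\overline{c_iv}\,X_{i,v}$. Hence $Q$ is a polynomial of degree at most $4H$ in these indicators, with integer coefficients that depend only on $(c,b)$. The number of monomials of degree at most $4H$ is $\lambda^{O(H)}$. The coefficients have size $\lambda^{O(H)}$ and can be computed in time $\lambda^{O(H)}$. Let $d=\lambda^{O(H)}$ bound all three quantities, and let $y(\xi)$ list the values of the monomials, padded with zeros. □

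**Proof of Theorem 3.2.** Let $\lambda$ be large, take $d$ from Lemma 3.4, and let $m=2^\kappa$ be the least power of two with $m\ge d^4$. Then $\kappa=O(\sqrt\lambda\log^{3/2}\lambda)$. Identify $A$ with $\{0,1\}^\kappa$ and apply Lemma 3.3. For each $j$, fix an alternative $z^j$ of maximum welfare in $\vec v^{\,j}$. We may take $z^j\notin B$, because every agent ranks $B$ last.

For a secret $\xi$, generate an election from $D_\xi$ as follows.

1. Draw $j$ uniformly and encrypt the $\kappa$ bits of $z^j$. Let $Q_1,\dots,Q_\kappa$ be the resulting linear forms.
2. Apply Lemma 2.1 to the forms
$$L_a=\sum_{r=1}^\kappa(-1)^{a_r}Q_r(g_{m-d},\dots,g_{m-1}).$$
Their coefficients have absolute value at most $\kappa d\le m$.
3. Add these encoders to $(\vec v^{\,j},\vec\tau)$. Give each encoder constant utility: $1/m$ in the unit-sum case and $0$ in the bounded case.

The encoders form at most a $4/m^2$ fraction of the agents. The alternative $z^j$ remains optimal, and the expected optimal welfare is at least $(1-o(1))\alpha$. Every fixed alternative still has expected welfare at most $\beta$. In the unit-sum case this uses $\beta\ge1/m$.

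*A scoring function does well.* Let $\vec s$ have last $d$ gaps $y(\xi)$ and all other gaps zero. It is monotone. Every agent of $\vec\tau$ ranks $z^j$ among her first $m-d$ alternatives, and so awards it the highest possible score.

For each $j$, all $\kappa$ signs in Lemma 3.4 are correct with probability at least $1-2\kappa/\lambda=1-o(1)$. In that event $L_{z^j}=\sum_r|Q_r|>L_a$ for all $a\ne z^j$, so $z^j$ is the unique winner. Hence $\mathrm{dist}_{D_\xi}(f_{\vec s})\le1+\varepsilon$ for every $\xi$.

*The learner does not.* Suppose it achieves distortion $(1-\varepsilon)\Gamma_m$ on every $D_\xi$. We construct a distinguisher with the objects of Lemma 3.3 hardwired. It generates elections by steps 1–3, using its input pairs in place of LWE samples. This does not require knowing $\xi$. It runs the learner, estimates the welfare of the output $f$ on $m^5$ fresh elections, and accepts if the estimate exceeds $(1+\varepsilon/4)\beta$. Since $\beta\ge m^{-2}$, the estimate is within $\varepsilon\beta/8$ of its mean with probability $1-o(1)$.

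If the pairs are LWE samples, then with probability at least $2/3$,
$$W_{D_\xi}(f)\ge\frac{(1-o(1))\alpha}{(1-\varepsilon)\Gamma_m}\ge(1+\varepsilon/2)\beta.$$
The distinguisher therefore accepts with probability at least $2/3-o(1)$.

If the pairs are uniform, then so are the ciphertexts, whatever the value of $j$. The rankings of a fresh election are thus independent of $j$. Every social choice function then has expected welfare at most $\beta$, and the distinguisher accepts with probability $o(1)$.

The distinguisher has size $m^{O(1)}=2^{O(\sqrt\lambda\log^{3/2}\lambda)}$, contradicting Assumption 3.1. □

The hard distributions can also be made neutral and anonymous, by randomly relabeling the alternatives and agents in each election. This does not affect the welfare of a scoring function, and the argument for uniform pairs applies after conditioning on the relabeling. In contrast, for *independent* agents with a common neutral distribution, an explicit scoring function is optimal [6, Corollary 4.4].

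## 4. The scoring-function model

We now require the output to be a scoring function, and evaluate it on a given sample. Two fixed score vectors provide a baseline.

**Proposition 4.1.** *For every $D$, the constant score vector has distortion at most $m$. For unit-sum utilities, the better of the constant vector and plurality has distortion at most $m/2+1$.*

**Proof.** The constant vector selects a uniformly random alternative, which proves the first claim. With unit sums its welfare is exactly $1/m$.

Let $b$ be a plurality winner and let $a\ne b$. The difference $u_i(a)-u_i(b)$ is at most $1$ if agent $i$ ranks $a$ first, at most $0$ if she ranks $b$ first, and at most $1/2$ otherwise. The second group is at least as large as the first, so $w(a,\vec u)\le w(b,\vec u)+1/2$. The expected optimal welfare is thus at most $W_D(\text{plurality})+\frac m2W_D(\text{constant})$. □

This baseline is asymptotically optimal.

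**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. Given a sample of elections with bounded utilities, it is NP-hard to distinguish between the following cases:*

- *some monotone scoring function has distortion at most $1+\varepsilon$;*
- *every scoring function has distortion at least $(1-\varepsilon)m$.*

*For unit-sum utilities, the same holds with $(1-\varepsilon)m/2$ in the second case.*

Since $\varepsilon$ is arbitrary, the welfare of the sample-optimal scoring function is NP-hard to approximate within $(1-\varepsilon)m$ and $(1-\varepsilon)m/2$, respectively. This is so whether or not monotonicity is required.

We reduce from the following problem, whose hardness is proved in Appendix A. A *$K$-system* is a list of at most $K$ homogeneous linear inequalities $P(y)\ge0$ in variables $y_0,\dots,y_{K-1}$, with integer coefficients of absolute value at most $K$.

**Lemma 4.3.** *Fix $\theta\in(0,1/2)$. Given $K\ge3$ in unary and a list of $K$-systems, it is NP-hard to distinguish between the following cases:*

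- *(Yes) Some $y\ge0$ with $y_0=1$ satisfies all inequalities strictly in at least a $1-\theta$ fraction of the systems.*
- *(No) Every real $y$ with $y_0>0$ satisfies at most a $\theta^2/K$ fraction of the systems.*

**Proof of Theorem 4.2.** Choose $\theta\le\varepsilon/10$ with $1/\theta$ an integer, and put $m=K/\theta$. Identify $y_0,\dots,y_{K-1}$ with the gaps $g_2,\dots,g_{K+1}$. The gaps $g_1$ and $g_{m-1}$ remain unused. Define
$$\Phi=(m-2)(s_1+s_m)-2\sum_{k=2}^{m-1}s_k=\sum_{k=1}^{m-1}(m-2k)g_k.$$

We build one election per system. It has a target $a$, a guard $b$, and $m-2$ challengers. Assign each inequality $P\ge0$ to its own challenger $c$, and set $P_c=P$. The remaining challengers, at least $m-K-2$ of them, are *fillers* and have $P_c=y_0$.

Apply Lemma 2.1 with $L_a=0$, $L_b=\Phi$, and $L_c=-P_c$. Then, for each of the $m-2$ cyclic shifts of an ordering of the challengers, add two groups:

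- $m^3$ *supporters*, who rank $a$ first, then the challengers in this order, and $b$ last;
- $m^3$ agents with the same ranking, except that $a$ and $b$ are exchanged.

There are $2m^4$ agents in total, and the supporters form a fraction $\pi=1/2-1/m\ge(1-\theta)/2$. The added agents give each of $a$ and $b$ the score $m^3(m-2)(s_1+s_m)$. They give each challenger $2m^3\sum_{k=2}^{m-1}s_k$. Hence, for every $\vec s$,
$$\mathrm{sc}(a)-\mathrm{sc}(b)=-m\Phi,\qquad \mathrm{sc}(a)-\mathrm{sc}(c)=m^3\Phi+mP_c.\tag{1}$$
Let $\rho(\vec s)$ be the probability that $f_{\vec s}$ selects $a$ in a random election of the sample.

*Yes case.* Use the promised $y$ and set the other gaps to zero. The coefficients of $g_1$ and $g_{m-1}$ in $\Phi$ have opposite signs. By increasing one of them, we can make $\Phi$ negative and arbitrarily close to zero. By (1), $a$ is then the unique winner for every strictly satisfied system. This gives a monotone $\vec s$ with $\rho(\vec s)\ge1-\theta$.

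*No case.* Fix any $\vec s\in\mathbb R^m$. If $a$ has maximum score in an election, then (1) gives $\Phi\le0$ and $P_c\ge-m^2\Phi\ge0$ for all $c$. So $y$ satisfies the corresponding system, and the fillers force $y_0\ge0$.

If $y_0>0$, it follows that $\rho(\vec s)\le\theta^2/K=\theta/m$. If $y_0=0$, then $a$ can have maximum score only when $\Phi=0$. It then ties with every filler, so $\rho(\vec s)\le1/(m-K-1)$. In all cases,
$$\rho(\vec s)\le\frac1{(1-2\theta)m}.\tag{2}$$

*Utilities.* Supporters have utility 1 for $a$ and 0 for everything else. All other agents have constant utility: $0$ in the bounded case and $1/m$ in the unit-sum case. In either case $a$ is optimal and has the same welfare in every election. The Yes case therefore yields distortion at most $1/(1-\theta)\le1+\varepsilon$.

In the No case with bounded utilities, only $a$ has positive welfare. By (2), the distortion is at least $(1-2\theta)m$. With unit-sum utilities, the optimal welfare is at least $\pi$, whereas $f_{\vec s}$ obtains
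$$\pi\rho(\vec s)+\frac{1-\pi}m\le\frac1{(1-2\theta)m}.$$
The distortion is thus at least $(1-\theta)(1-2\theta)m/2\ge(1-\varepsilon)m/2$. □

## 5. The statistical model

Finally, we remove all computational restrictions. A learner is *$(\varepsilon,\delta)$-competitive* if, for every distribution $D$ over elections with bounded utilities, its output $f$ satisfies
$$W_D(f)\ge\max_{\vec s}W_D(f_{\vec s})-\varepsilon$$
with probability at least $1-\delta$.

Let $\hat{\mathcal F}^{n,m}$ be the class of functions $(\vec u,\vec\sigma)\mapsto\mathbb E[w(f_{\vec s}(\vec\sigma),\vec u)]$ for $\vec s\in\mathbb R^m$. A list of elections with thresholds $t_1,\dots,t_d$ is *shattered* if, for every subset of $[d]$, some function in the class is at least $t_i$ on election $i$ exactly when $i$ is in the subset. The *pseudo-dimension* is the largest such $d$.

**Theorem 5.1.** *Let $\nu=\min\{m,n\}\ge64$. The pseudo-dimension of $\hat{\mathcal F}^{n,m}$ is $\Theta(m\log\nu)$. For $0<\varepsilon,\delta\le10^{-3}$, the optimal number of samples for an $(\varepsilon,\delta)$-competitive learner is*
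$$\Theta\!\left(\frac{m\log\nu+\log(1/\delta)}{\varepsilon^2}\right).$$
*The sample-optimal scoring function attains the upper bound. The lower bound holds for learners that output arbitrary randomized social choice functions.*

We use three standard results.

- **(a)** A family of $K\ge\ell$ polynomials of degree at most $\tau$ in $\ell$ real variables has at most $(8e\tau K/\ell)^\ell$ sign patterns ([24]; see [6, Lemma 5.8]).
- **(b)** For a $[0,1]$-valued class of pseudo-dimension $d$, a sample of size $O((d+\log(1/\delta))/\varepsilon^2)$ estimates all expectations within $\varepsilon$, with probability $1-\delta$ [17].
- **(c)** For $\varepsilon,\delta<1/64$, agnostically learning the class of all binary classifiers on $d$ points, to excess error $\varepsilon$ with probability $1-\delta$, requires $\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples [3, Theorem 5.2]. The proof averages over fixed priors, so it covers randomized learners.

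**Proof of Theorem 5.1.** *Upper bounds.* Suppose that $d\ge m$ elections $(\vec u^{\,i},\vec\sigma^i)$ are shattered, and fix $2^d$ score vectors that witness this. Lower the thresholds slightly so that all comparisons are strict. Consider the polynomials
$$P_i(Y_1,\dots,Y_m)=\sum_{a\in A}\big(w(a,\vec u^{\,i})-t_i\big)\prod_{l=1}^nY_{\sigma^i_l(a)},$$
which have degree at most $n$. At $Y_k=M^{s_k}$, the product for $a$ equals $M^{\mathrm{sc}(a)}$. As $M\to\infty$, the alternatives of maximum score dominate. For each witness $\vec s$, the sign of $P_i$ is therefore eventually that of the nonzero number $\mathbb E[w(f_{\vec s}(\vec\sigma^i),\vec u^{\,i})]-t_i$. By (a), $2^d\le(8end/m)^m$.

The winners are also determined by the signs of the $dm^2$ score differences, which are linear in $\vec s$. As in [6], (a) gives $2^d\le(8em^2d/m)^m$. Thus $x=d/m$ satisfies $2^x\le8e\nu^2x$, and so $d=O(m\log\nu)$. The sample bound follows from (b) with accuracy $\varepsilon/2$.

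*Lower bounds.* Let $k=2^\kappa$ be the largest power of two with $8k^3\le\nu$. Then $\kappa\ge1$ and $\kappa=\Omega(\log\nu)$. Call $k$ of the alternatives *contenders*, and name them $0,\dots,k-1$. Put $I=\lfloor(m-2k)/3\rfloor=\Omega(m)$.

Divide the positions into the first $k$, then $I$ consecutive triples, and then at least $k$ final positions. Each $y\in\{0,\dots,k-1\}^I$ defines a monotone score vector $\vec s(y)$ as follows. The first $k$ positions score $3Ik$, and the final positions score 0. Triple $i$ has scores
$$c_i+k,\qquad c_i+y_i,\qquad c_i,\qquad\text{where }c_i=(I-i)k.$$

For each $(i,r)\in X=[I]\times[\kappa]$ we construct a profile $\vec\sigma^{i,r}$. Every contender $z$ has $2k^2$ dedicated agents, who rank the other contenders last. The numbers of these agents who place $z$ in the first, second, and third positions of triple $i$ are
$$k^2-z^2,\qquad 2kz,\qquad (k-z)^2.$$
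There are $2k^3\le n/4$ dedicated agents in all. Everyone else ranks the contenders in the first $k$ positions. Among these other agents, choose disjoint groups $N_0,N_1$ of size $\lceil n/4\rceil$. The agents of $N_b$ begin their rankings with the $k/2$ contenders whose $r$th bit is $b$. Complete all rankings arbitrarily.

Under $\vec s(y)$, a contender scores at least $\frac94nIk$, and any other alternative scores at most $\frac74nIk$. Contenders receive equal scores from the agents who are not dedicated. From the dedicated agents, $z$ receives
$$2k^2c_i+k(k^2-z^2)+2kzy_i=2k^2c_i+k\big(k^2+y_i^2-(z-y_i)^2\big).$$
The unique winner is therefore $y_i$.

Let $E(i,r,b)$ be the election with rankings $\vec\sigma^{i,r}$ in which the agents of $N_b$ have utility 1 for their first $k/2$ alternatives, and all other utilities are zero. Contenders whose $r$th bit is $b$ have welfare $\omega=\lceil n/4\rceil/n\ge1/4$. All other alternatives have welfare zero. The bits of $y_1,\dots,y_I$ can be chosen freely, so the $I\kappa=\Omega(m\log\nu)$ elections $E(i,r,1)$ are shattered with thresholds $1/8$.

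For the sample bound, take any distribution over labeled examples $((i,r),b)\in X\times\{0,1\}$. Let $\mathrm{err}^*$ be its optimal classification error, and let $D$ be its image under $E$. Storing an optimal classifier in the bits of $y$ gives $W_D(f_{\vec s(y)})=\omega(1-\mathrm{err}^*)$.

Conversely, any $f$ defines a randomized classifier. On $(i,r)$ it predicts the $r$th bit of $f(\vec\sigma^{i,r})$ if that alternative is a contender, and 0 otherwise. Its error satisfies $W_D(f)\le\omega(1-\mathrm{err})$. A competitive learner thus attains excess error at most $4\varepsilon$, with probability $1-\delta$.

Now predict the more likely label at each point. This at most doubles the excess error, since a suboptimal label is kept only where it already had probability at least $1/2$. Applying (c) with accuracy $8\varepsilon<1/64$ completes the proof. □

## 6. Discussion

The three results locate the obstacle to learning social choice functions in computation. For fixed accuracy, a nearly linear number of samples suffices to compete with the best scoring function. Yet, under Assumption 3.1, efficient learners have no better distribution-free guarantee than the worst-case optimal function. For unit-sum utilities, requiring a scoring function as output costs a further factor of order $\sqrt m$, unless $\mathrm P=\mathrm{NP}$.

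Our hard distributions use large, carefully correlated electorates, so they do not conflict with the good empirical results in [2,4,6]. They show that the existence of a good scoring function cannot by itself explain such results.

Several questions remain. What are the computational thresholds when $n$ is much smaller than $m$? Does Theorem 3.2 follow from polynomial hardness of LWE? Is the logarithmic factor in the sample complexity still necessary for unit-sum utilities?

## Appendix A. Proof of Lemma 4.3

We use two published results.

**Set Cover** [20,11]. There is a constant $c>0$ for which the following problem is NP-hard. Given sets $S_1,\dots,S_r$ with union $[r]$ and an integer $k\ge1$, distinguish the case that some cover has size at most $k$ from the case that every cover has size at least $ck\ln r$. The numbers of sets and elements in the hard instances are polynomially related, and we have made them equal by duplication.

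**Expander walks** ([14, Theorem 8.2] and [23, Theorem 4.17]). For every $p$, there is an explicit 8-regular multigraph on $\mathbb Z_p^2$ whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$. Consider a random walk with $\ell$ vertices and a uniform start. It stays inside a given set of density at most $1/2$ with probability at most $((1+5\sqrt2/8)/2)^\ell\le0.95^\ell$.

We may assume that $r$ is large and $ck\ln r\le r$, since other Set Cover instances are easy to decide. Put $G=(ck\ln r)^2$ and $K=3r^2$.

*Squaring the gap.* Use variables $y_0$, $x_j$, and $y_{jl}$ for $j,l\in[r]$, padded with unused variables to a total of $K$. The *common inequalities* are
$$\sum_{j:\,v\in S_j}x_j\ge(r^2+1)y_0\quad(v\in[r]),\qquad 
\sum_{l:\,v\in S_l}y_{jl}\ge x_j\quad(v,j\in[r]).$$
For $T\subseteq[r]^2$, let $\Sigma_T$ consist of these together with $y_{jl}\le y_0$ for all $(j,l)\in T$. This is a $K$-system. Call a pair $(j,l)$ *heavy* if $y_{jl}>y_0$.

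Suppose $C$ indexes a cover of size at most $k$. Set $y_0=1$. Set $x_j=r^2+2$ for $j\in C$, and $x_j=0$ otherwise. Set $y_{jl}=r^2+3$ on $C\times C$, and $y_{jl}=1/2$ elsewhere. There are at most $k^2$ heavy pairs, and $\Sigma_T$ is satisfied strictly whenever $T$ avoids them.

Suppose instead that every cover has size at least $ck\ln r$. Take any real solution of the common inequalities with $y_0>0$, and scale it so that $y_0=1$. The first family of inequalities shows that $\{j:x_j>r\}$ indexes a cover. For each such $j$, the second family shows that $\{l:y_{jl}>1\}$ indexes a cover. There are therefore at least $G$ heavy pairs.

*Choosing the systems.* Take a prime $p\in[r^2,2r^2]$ and identify the pairs with distinct elements of $\mathbb Z_p$. Let $h=\lceil2p/G\rceil$. Since $2\le G\le p$, we have $h\le p$ and $2/G\le h/p\le3/G$. For a seed $(a,b)\in\mathbb Z_p^2$, let $T(a,b)$ contain the pairs $i$ with $(ai+b\bmod p)<h$.

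For a uniform seed, the membership events are pairwise independent and each has probability $h/p$. By Chebyshev's inequality, $T(a,b)$ avoids a fixed set of at least $G$ pairs with probability at most $p/(hG)\le1/2$.

Let $\ell=O(\log r)$ be the least integer with $0.95^\ell\le\theta^2/K$. For every expander walk with $\ell$ vertices, output $\Sigma_T$, where $T$ is the union of the sets $T(a,b)$ along the walk. There are $p^28^{\ell-1}=r^{O(1)}$ walks, so the reduction takes deterministic polynomial time.

In the Yes case, each vertex of a random walk is uniform. Hence $T$ contains a heavy pair with probability at most $3k^2\ell/G=O(1/\log r)\le\theta$.

In the No case, a vector that violates a common inequality satisfies no system. Any other vector with $y_0>0$ satisfies $\Sigma_T$ only if every seed on the walk avoids its heavy pairs. Such seeds have density at most $1/2$, so this happens for at most a $0.95^\ell\le\theta^2/K$ fraction of the walks. □
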